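\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cAI}{\mathrm{cAI}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\tht}{\widetilde{\theta}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\yt}{\tilde{y}}

\title{Simultaneous oracle inequalities for conditional Akaike information under several covariate shifts with application to small area estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

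\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, the best linear mixed model depends on what is to be predicted.
In small area estimation, units, areas and regions can each favor a different model, although the published predictions have to agree with one another.
We show that this conflict can be removed at a logarithmic cost.
Suppose that the errors are normal with known variance, and consider $K$ linear targets with quadratic losses and $M$ best linear unbiased predictors fitted to the same data.
We prove that there is a single estimate of the fixed and random effects whose conditional Akaike information exceeds, for every target, that of the best candidate for that target by at most a constant times $\log(KM)$.
The constant depends on the design only through one operator norm for each target.
The logarithmic order is optimal, whereas any rule that selects or averages models can lose an amount proportional to the dimension.
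For estimable targets, no assumption on the random effects is needed.
The general estimator is obtained from a minimax argument.
We give an explicit one for variable selection with known covariance structure, and an extension to unknown error variance with an additional term.
\end{abstract}

\section{Introduction}
\label{sec:int}

Linear mixed models are often chosen for their ability to predict.
When the prediction involves the realized random effects, the usual measure of this ability is the conditional Akaike information (cAI) of \citet{VB05}.
\citet{KSK18} extended the cAI to covariate shift, where the design matrices for prediction differ from those of the observed data, and constructed asymptotically unbiased estimators of it.
Their criterion depends on the target of prediction, as does the focused information criterion of \citet{CH03}.
For small area estimation they defined a unit-level and an area-level target, and the two selected different covariates from the same land price data.

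This dependence creates a practical difficulty.
An agency publishes figures for areas, for regions and for domains that cut across both, and the figures must add up.
If each table comes from its own best model, they do not.
If all tables come from one model, some of them may be much less accurate than they could be.
We therefore ask whether one set of predictions can be nearly as good, for each target, as the candidate that is best for that target.

After a standard reduction, the question takes the following form.
We observe $Y\sim\Nc_d(\theta,\sigma^2I)$.
The targets are described by positive semidefinite matrices $W_1,\dots,W_K$, with losses $\|x-\theta\|_k^2=(x-\theta)^\top W_k(x-\theta)$.
The candidates are $f_j=A_jY+c_j$ for $j=1,\dots,M$, where $\|A_j\|\le1$ in operator norm.
Our main result is that, for known $\sigma^2$, there is one estimator $\thh$ such that
\begin{equation}
\label{eqn:main}
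E\|\thh-\theta\|_k^2\le\min_jE\|f_j-\theta\|_k^2+192\,\sigma^2\|W_k\|\log(KM)
\quad\text{for all $\theta$ and all $k$.}
\end{equation}
The leading constant is one and the remainder does not involve $d$.
The $W_k$ may be singular, and they need not commute with each other or with the $A_j$.
We also prove that the factor $192$ cannot be replaced by any number smaller than $2$, and that $2$ is asymptotically the exact constant when the candidates are fixed vectors.

For a single loss, inequalities of this type are well developed.
\citet{LB06} treated projections, and \citet{DS12}, \citet{DRXZ14} and \citet{Bel18} treated affine estimators.
In particular, \citet{Bel18} proved (\ref{eqn:main}), with a different constant, for $K=1$ and $W_1=I$.
See \citet{BY20} for ordered smoothers and \citet{Pen26} for convex and linear aggregation.
These procedures combine the candidates with scalar weights.
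We show in Section \ref{subsec:drawback} that no such procedure satisfies (\ref{eqn:main}), even when $K=M=2$.

Several losses have been considered from other points of view.
\citet{Bro75} and \citet{Shi80} studied when $Y$ itself can be dominated under a whole class of quadratic losses, and \citet{EM72} studied the conflict between total and individual risks.
Benchmarking \citep{DGSM11} and forecast reconciliation \citep{EC15,BH20} make predictions add up, typically by a projection that is justified for one overall loss.
Closest in aim are the results on specialist experts \citep{FSSW97} and multi-group learning \citep{BL20,RY21,TH22}, where one predictor competes with the best hypothesis on each of many overlapping groups.
In our notation, groups correspond to diagonal $W_k$ and hypotheses to fixed vectors.
Totals and covariate shifts lead to non-diagonal $W_k$, and mixed model predictors depend on the data through a number of degrees of freedom that grows with the number of areas.
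To our knowledge, no inequality like (\ref{eqn:main}) was available in this situation.

The proof has two parts.
The first is an explicit scheme with matrix weights, which applies when the candidates share their linear part.
It already suffices for variable selection with known covariance structure, the setting of \citet{KSK18}.
The second part constructs a common linear part for arbitrary candidates.
It shows that a candidate whose matrix is far from this common part can be improved, and that the improvement pays for the difference.
This part is carried out under a prior distribution, so that (\ref{eqn:main}) in its general form is an existence result.

Section \ref{sec:setup} describes the problem and its reduction.
Section \ref{sec:pred} contains the predictors, the oracle inequalities and the lower bounds.
Section \ref{sec:ex} applies them to small area estimation, and Section \ref{sec:dis} discusses their limitations.
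The proofs are collected in the Appendix.

\section{The prediction problem}
\label{sec:setup}

\subsection{Model for the observed data}

The $n$-dimensional response follows the linear mixed model
\begin{equation}
\label{eqn:omodel}
y=X\beta+Zb+\ep,\qquad \ep\sim\Nc_n(0,\sigma^2R),
\end{equation}
where $X$ is the $n\times p$ matrix of all covariates and has rank $p$, $b$ is a $q$-vector of random effects independent of $\ep$, and $R$ is known and positive definite.
We take $\sigma^2$ to be known except in Section \ref{subsec:sigma}.

\subsection{Models for prediction}

For $k=1,\dots,K$, the $k$th target is the $m_k$-dimensional vector
$$
\yt_k=\mu_k+\tilde\ep_k,\qquad \mu_k=\Xt_k\beta+\Zt_kb,\qquad \tilde\ep_k\sim\Nc_{m_k}(0,\sigma^2\Rt_k),
$$
where $\Xt_k$, $\Zt_k$ and the positive definite matrix $\Rt_k$ are known, and $\tilde\ep_k$ is independent of $(b,\ep)$.
A predictor $\hat\mu_k$ gives the plug-in density $\Nc_{m_k}(\hat\mu_k,\sigma^2\Rt_k)$.
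Its cAI, which is $-2$ times its expected log density at $\yt_k$, equals
\begin{equation}
\label{eqn:cAI}
\cAI_k=m_k\log(2\pi\sigma^2)+\log|\Rt_k|+m_k+\sigma^{-2}E[(\hat\mu_k-\mu_k)^\top\Rt_k^{-1}(\hat\mu_k-\mu_k)].
\end{equation}
Unlike \citet{KSK18}, we use the same variance in all predictive densities, so that (\ref{eqn:cAI}) compares predictors of the mean.

We require $\hat\mu_k=\Xt_k\hat\beta+\Zt_k\hat b$ with one pair $(\hat\beta,\hat b)$ for all $k$.
The predictions then satisfy every linear identity among the $\mu_k$ that is implied by the design matrices.

\subsection{The class of candidate predictors}
\label{subsec:class}

A subset of the columns of $X$ and a working covariance matrix $\sigma^2G$ for $b$ determine a best linear unbiased predictor (BLUP), through the generalized least squares estimator $\hat\beta$, completed with zeros, and
\begin{equation}
\label{eqn:bhat}
\hat b=GZ^\top\Sigma^{-1}(y-X\hat\beta),\qquad \Sigma=ZGZ^\top+R.
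\end{equation}
Here $G$ is positive definite, and the subset need not contain the true covariates.
We consider two settings.

\medskip\noindent
{\it Setting I (known covariance structure).}
Suppose that $b\sim\Nc_q(0,\sigma^2G)$ with $G$ known, and that the candidates differ only in their covariates.
Put $F=X^\top\Sigma^{-1}X$, $\theta=F^{1/2}\beta$ and $Y=F^{-1/2}X^\top\Sigma^{-1}y$, so that $Y\sim\Nc_p(\theta,\sigma^2I)$.
An estimator $\thh$ gives $\hat\beta=F^{-1/2}\thh$ and then $\hat b$ by (\ref{eqn:bhat}).
We have
$$
\hat\mu_k-E[\mu_k\mid y]=T_k(\thh-\theta),\qquad T_k=(\Xt_k-\Zt_kGZ^\top\Sigma^{-1}X)F^{-1/2}.
$$
A model with $p_j$ covariates corresponds to $\thh=A_jY$, where $A_j$ is an orthogonal projection of rank $p_j$.

\medskip\noindent
{\it Setting II (arbitrary random effects).}
We condition on $b$, about which nothing is assumed, and the candidates may differ in both their covariates and $G$.
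Let $H=R^{-1/2}(X,Z)$ have rank $d$, and let the columns of $U$ be an orthonormal basis of its column space.
Put $Y=U^\top R^{-1/2}y$ and $\theta=U^\top R^{-1/2}(X\beta+Zb)$.
We assume that the targets are estimable, that is, $(\Xt_k,\Zt_k)=T_kU^\top H$ for some $T_k$.
Since $U^\top H$ has full row rank, every $\thh$ arises from a pair $(\hat\beta,\hat b)$, and $\hat\mu_k-\mu_k=T_k(\thh-\theta)$.
A BLUP is a least squares fit with the penalty $b^\top G^{-1}b$.
It therefore corresponds to $\thh=A_jY$ with $A_j$ symmetric and $0\preceq A_j\preceq I$.

\medskip
In both settings, with $W_k=T_k^\top\Rt_k^{-1}T_k$,
\begin{equation}
\label{eqn:red}
\cAI_k=\text{const}_k+\sigma^{-2}L_k(\thh),\qquad L_k(\thh)=E\|\thh-\theta\|_k^2,
\end{equation}
where the constant does not depend on the predictor.
From now on we work with $Y\sim\Nc_d(\theta,\sigma^2I)$, arbitrary nonzero positive semidefinite matrices $W_k$, and candidates
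$$
f_j=A_jY+c_j,\qquad \|A_j\|\le1\qquad(j\in\Jc).
$$
The $A_j$ and $c_j$ are nonrandom, and $A_j$ need not be symmetric.
The set $\Jc$ is finite or countable.
We fix weights $\pi_{kj}>0$ with $\sum_{k,j}\pi_{kj}\le1$, for example $\pi_{kj}=1/(KM)$ when there are $M$ candidates.

\section{Proposed predictors}
\label{sec:pred}

\subsection{Drawback of selecting or averaging models}
\label{subsec:drawback}

The difficulty already appears with one fine target and one coarse target.

\begin{prop}
\label{prop:avg}
Let $d=2q$ and $W_1=I$, and let $W_2$ be the projection on the first $q$ coordinates.
Take $f_1=0$ and $f_2=Y$.
Every estimator of the form $\thh=\omega_1f_1+\omega_2f_2$, with arbitrary data-dependent scalars $\omega_1$ and $\omega_2$, satisfies
$$
\sup_\theta\max_{k=1,2}\Big\{L_k(\thh)-\min_jL_k(f_j)\Big\}\ge q\sigma^2.
$$
\end{prop}

Thus the problem cannot be solved by estimating the cAI more accurately.
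The candidates must receive different weights in different directions.

\subsection{Combination with matrix weights}
\label{subsec:weights}

In the constructions, and in Lemmas \ref{lem:comb} and \ref{lem:common}, we rescale so that $\sigma=1$.
For a pair $a=(k,j)$, we write $W_a=W_k/\|W_k\|$, $\|x\|_a^2=x^\top W_ax$, $\pi_a=\pi_{kj}$ and $f_a=A_aY+c_a=f_j$.

Add an independent $d$-dimensional standard Brownian bridge to $tY$.
The resulting process $(Y_t)_{0\le t\le1}$ is a Brownian motion with drift $\theta$, and $Y_1=Y$.
Let $\Fc_t$ be its natural filtration.
An estimator that depends on the path can be replaced by its conditional expectation given $Y$.
This operation does not involve $\theta$ and does not increase any convex risk.

Fix $s\in[0,1)$, $\lambda\in(0,1]$ and a finite set of pairs $a$.
Suppose that we want to compete with
$$
g_a=u_a+BY,
$$
where the vectors $u_a$ and the common symmetric matrix $B$ are $\Fc_s$-measurable.
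For positive weights $w=(w_a)$, define
\begin{equation}
\label{eqn:u}
u(w)=\Big(\sum_aw_aW_a\Big)^{+}\sum_aw_aW_au_a,\qquad r_a(w)=W_a\{u_a-u(w)\},
\end{equation}
where $+$ denotes the Moore--Penrose inverse.
Starting from $w_a(s)=\pi_a$, let the weights evolve by
\begin{equation}
\label{eqn:sde}
\dd w_a=\lambda w_a\,r_a(w)^\top\big[\{I-(1-t)B\}\,\dd Y_t-\{u(w)+BY_t\}\,\dd t\big],
\end{equation}
and set
\begin{equation}
\label{eqn:tht}
\tht=BY+\frac1{1-s}\int_s^1u(w(t))\,\dd t.
\end{equation}

The choice (\ref{eqn:u}) keeps $\sum_aw_a$ constant.
This is a matrix version of the conservation of weight among specialists \citep{FSSW97}, and an instance of defensive forecasting \citep{VTS05}.
The average over time is as in progressive mixtures \citep{Yan00}.

\begin{lem}
\label{lem:comb}
Suppose that $0\preceq B\preceq(1-s)^{-1}I$ and that the $u_a$ are square integrable under every $\theta$.
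Then $\tht$ is well defined and, for every $\theta$ and $a$,
$$
E\|\tht-\theta\|_a^2+(1-\lambda)E\|\tht-g_a\|_a^2\le E\|g_a-\theta\|_a^2+\frac{2\log(1/\pi_a)}{\lambda(1-s)}.
$$
\end{lem}

For fixed vectors we use $s=0$, $\lambda=1$, $B=0$ and $u_a=c_a$.
For other candidates we can choose a nonrandom symmetric $B$ with $0\preceq B\preceq I$, and use $s=1/2$, $\lambda=1$ and $u_a=2(A_a-B)Y_{1/2}+c_a$.
The latter choice is a form of sample cloning \citep{Nem00}.

\begin{thm}
\label{thm:explicit}
Let $\sigma^2$ be known and $\Jc$ be finite.
If all $A_j$ are zero, the first choice gives an estimator such that, for all $\theta$, $k$ and $j$,
\begin{equation}
\label{eqn:fixed}
L_k(\thh)\le L_k(f_j)+2\sigma^2\|W_k\|\log(1/\pi_{kj}).
\end{equation}
For general $A_j$, the second choice gives
\begin{equation}
\label{eqn:clone}
L_k(\thh)\le L_k(f_j)+\sigma^2\tr\{(A_j-B)^\top W_k(A_j-B)\}+4\sigma^2\|W_k\|\log(1/\pi_{kj}).
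\end{equation}
In particular, in Setting I with $B=0$,
\begin{equation}
\label{eqn:vs}
\cAI_k(\thh)\le\min_j\big[\cAI_k(f_j)+\|W_k\|\{p_j+4\log(1/\pi_{kj})\}\big]\qquad(k=1,\dots,K).
\end{equation}
\end{thm}

With all $M=2^p$ subsets and equal weights, the remainder in (\ref{eqn:vs}) is less than $6\|W_k\|\log(KM)$.

\subsection{Candidates with different linear parts}
\label{subsec:general}

In Setting II, the trace in (\ref{eqn:clone}) can be proportional to the number of random effects, because different values of $G$ shrink all of them differently.
To remove it, we let the data choose $B$ and we modify the candidates before combining them.
The following lemma is the main step.
Here $\|\cdot\|_F$ is the Frobenius norm.

\begin{lem}
\label{lem:common}
Let the mean $\theta$ and a pair $\alpha$ have any finitely supported joint distribution, and let $(Y_t)$ be a Brownian motion with drift $\theta$ given $(\theta,\alpha)$.
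Put $h=E\log(1/\pi_\alpha)$.
There are $\Fc_{3/4}$-measurable vectors $z_a$, square integrable under every $\theta$, and an $\Fc_{3/4}$-measurable symmetric matrix $B$ with $0\preceq B\preceq2I$, such that, with $v=E\|z_\alpha\|_\alpha^2$,
\begin{align}
E\|f_\alpha-z_\alpha-\theta\|_\alpha^2&\le E\|f_\alpha-\theta\|_\alpha^2-\tfrac34v+128h,\label{eqn:gain}\\
E\|W_\alpha^{1/2}(A_\alpha-B)\|_F^2&\le6v.\label{eqn:close}
\end{align}
\end{lem}

The same quantity $v$ appears in both inequalities.
We clone only a short final part of the path, so that the cost of $A_\alpha-B$ is at most $v/2$ and is covered by the gain in (\ref{eqn:gain}).
Lemma \ref{lem:comb} then combines the modified candidates, and a minimax argument removes the prior.

\begin{thm}
\label{thm:main}
Let $Y\sim\Nc_d(\theta,\sigma^2I)$ with $\sigma^2$ known, and let $W_k$, $f_j$ and $\pi_{kj}$ be as in Section \ref{subsec:class}.
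There is an estimator $\thh=\thh(Y)$ such that, for all $\theta\in\RR^d$, all $k$ and all $j$,
\begin{equation}
\label{eqn:thm}
L_k(\thh)+\tfrac18E\|\thh-f_j\|_k^2\le L_k(f_j)+192\,\sigma^2\|W_k\|\log(1/\pi_{kj}).
\end{equation}
Hence, for $M$ BLUPs in Setting I or Setting II, one pair $(\hat\beta,\hat b)$ satisfies
$$
\cAI_k(\thh)\le\min_j\cAI_k(f_j)+192\,\|W_k\|\log(KM)\qquad(k=1,\dots,K).
$$
\end{thm}

The factor $\sigma^2\|W_k\|$ is the largest variance of the unbiased estimator $\Rt_k^{-1/2}T_kY$ in a single direction, whereas its total variance is $\sigma^2\tr(W_k)$.
The theorem is therefore most useful for targets with many components, such as tables of small area means.

\subsection{Optimality of the remainder}

Define the minimax regret
$$
\Delta(K,M)=\sup\ \inf_{\thh}\ \sup_\theta\ \max_k\ \frac{L_k(\thh)-\min_jL_k(f_j)}{\sigma^2\|W_k\|},
$$
where the first supremum is over $d$, $K$ loss matrices and $M$ candidates as in Section \ref{subsec:class}.
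Let $\Delta_0(K,M)$ be the same quantity for candidates that are fixed vectors.

\begin{thm}
\label{thm:lower}
As $KM\to\infty$ with $K,M\ge2$,
$$
\Delta_0(K,M)=\{2+o(1)\}\log(KM),\qquad
\{2-o(1)\}\log(KM)\le\Delta(K,M)\le192\log(KM).
$$
The lower bound remains true if the candidates are restricted to coordinate projections of $Y$.
\end{thm}

In particular, the term $\log K$ is needed even when there are only two candidates.

\subsection{Unknown error variance}
\label{subsec:sigma}

In both settings, if $\nu=n-d\ge1$, the residuals give an estimator $S^2$ that is independent of $Y$ and satisfies $\nu S^2/\sigma^2\sim\chi^2_\nu$.
We use a lower confidence bound for $\sigma^2$ in place of $\sigma^2$.
The second term on the left of (\ref{eqn:thm}) absorbs most of the resulting error.

\begin{thm}
\label{thm:sigma}
Suppose that $\nu\ge1$ and that the candidates are linear, that is, $c_j=0$.
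There is an estimator $\thh=\thh(Y,S^2)$ such that, for all $\theta$, $\sigma^2$, $k$ and $j$,
$$
L_k(\thh)\le L_k(f_j)+C\sigma^2\Big\{\|W_k\|\log(2/\pi_{kj})+\frac{\tr(W_k)}{\nu}\log n\Big\},
$$
where $C$ is an absolute constant.
\end{thm}

If $d=O(\nu)$ and the weights are equal, the remainder is $O(\sigma^2\|W_k\|\log(KMn))$.

\section{Application to small area estimation}
\label{sec:ex}

Consider the nested error regression model of \citet{BHF88},
$$
y_{il}=x_{il}^\top\beta+b_i+\ep_{il}\qquad(i=1,\dots,q;\ l=1,\dots,n_i+r_i),
$$
with independent $\Nc(0,\sigma^2)$ errors.
In area $i$, the first $n_i\ge1$ units are sampled and the remaining $r_i$ are not.
Let $\yt$ collect the non-sampled responses.
A table to be predicted is a vector $\yt_k=C_k\yt$, where $C_k$ has full row rank, so that $\Rt_k=C_kC_k^\top$.
The identity matrix gives the unit-level target of \citet{KSK18}, and averaging within areas gives their area-level target.
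Other choices give regional totals, means of domains that cut across areas, or any of these restricted to a group of areas.

Let $\bar x_i$ be the sample mean of the covariates in area $i$, and put
$$
S_x=\sum_i\sum_{l\le n_i}(x_{il}-\bar x_i)(x_{il}-\bar x_i)^\top,\qquad
\widetilde S_x=\sum_i\sum_{l>n_i}(x_{il}-\bar x_i)(x_{il}-\bar x_i)^\top.
$$
We assume that the column space of $\widetilde S_x$ is contained in that of $S_x$.
This makes the targets estimable, and it allows an intercept and area-level covariates.
The size of the shift is measured by
$$
\Lambda=\max_i\frac{r_i}{n_i}+\lambda_{\max}(S_x^{+}\widetilde S_x).
$$
Write $\cAI_k(j,\psi)$ for the cAI, conditional on $b$, of the BLUP with covariate set $j$ and working variance ratio $\psi$, that is, $G=\psi I_q$.

\begin{cor}
\label{cor:sae}
Let $\sigma^2$ be known, assume the condition on $\widetilde S_x$ above, and fix $K$ tables.
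\begin{enumerate}
\item[(i)] For any list of $M$ pairs $(j,\psi)$, there is one $(\hat\beta,\hat b)$ such that, for all $\beta$, $b$ and $k$,
$$
\cAI_k(\hat\beta,\hat b)\le\min_{(j,\psi)}\cAI_k(j,\psi)+192\,\Lambda\log(KM).
$$
\item[(ii)] For any list of $M$ covariate sets, there is one $(\hat\beta,\hat b)$ such that, for all $\beta$, $b$, $k$, $j$ and all $\psi>0$,
$$
\cAI_k(\hat\beta,\hat b)\le\cAI_k(j,\psi)+C\Lambda\log\Big\{KM\Big(n+\frac{\|X\beta+Zb\|^2}{\sigma^2}\Big)(2+|\log\psi|)\Big\},
$$
where $C$ is an absolute constant.
\end{enumerate}
\end{cor}

The best covariates and the best amount of shrinkage may differ from table to table.
Since the inequalities hold for every $b$, they also cover non-normal area effects, spatial dependence and omitted area-level covariates.
If $\Lambda$ stays bounded as $q$ grows, the excess cAI per area in (i) is $O(q^{-1}\log(KM))$ at every level of aggregation.
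To this order, there is no need to choose between the unit-level and the area-level target.

\section{Discussion}
\label{sec:dis}

We have shown that, for normal errors and quadratic losses, the dependence of the best model on the target does not force a choice between accuracy and consistency of the published figures.
With known error variance, the minimax cost of serving $K$ targets with $M$ affine candidates of norm at most one has exact order $\log(KM)$.

The estimator in Theorem \ref{thm:explicit} is explicit, although it carries one weight for each pair $(k,j)$.
Those in Theorems \ref{thm:main} and \ref{thm:sigma} and Corollary \ref{cor:sae} are only shown to exist, and we have not tried to make the constant $192$ small.
An efficient algorithm with the same guarantee is the main open problem.

Our benchmark is the risk of the best fixed candidate.
A BLUP with an estimated variance ratio is nonlinear and is not itself among the candidates.
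Non-normal errors and nonlinear targets, such as means on the original scale after a logarithmic transformation, are not covered.
Areas with no sample are covered in Setting I only.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:avg}}

We have $\thh=\omega_2Y$ and $L_1(f_2)=2q\sigma^2$.
If $L_1(\thh)>3q\sigma^2$ for some $\theta$, there is nothing to prove.
Otherwise, let $\|\theta\|\to\infty$ with the first $q$ coordinates of $\theta$ equal to zero.
Since $|\omega_2-1|\,\|Y\|\le\|\thh-\theta\|+\|Y-\theta\|$ is bounded in probability, $\omega_2\to1$ in probability.
The variable $\|Y\|_2^2=Y^\top W_2Y$ is distributed as $\sigma^2\chi^2_q$, so Fatou's lemma gives $\liminf L_2(\thh)\ge q\sigma^2$.
On the other hand, $L_2(f_1)=0$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:comb}}

For positive $w$, the column space $\Rc$ of $\sum_aw_aW_a$ does not depend on $w$.
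Hence $u(w)$ is smooth in $w$, and
\begin{equation}
\label{eqn:balance}
\sum_aw_ar_a(w)=0.
\end{equation}
Write $W_a=\sum_le_{al}e_{al}^\top$.
Then $u(w)$ is the weighted least squares solution in $\Rc$ of the equations $e_{al}^\top u=e_{al}^\top u_a$.
By Cramer's rule and the Cauchy--Binet formula, a weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems \citep{BT90}.
Therefore
\begin{equation}
\label{eqn:bdd}
\sup_w\|u(w)\|\le C_W\max_a\|u_a\|
\end{equation}
for a finite constant $C_W$ that depends only on the $W_a$.
We use this bound only for existence and integrability.

Put $D_t=I-(1-t)B$, so that $0\preceq D_t\preceq I$ for $s\le t\le1$.
By It\^o's formula, (\ref{eqn:sde}) is equivalent to
\begin{equation}
\label{eqn:log}
\dd\log w_a=\lambda r_a^\top\big[D_t\,\dd Y_t-\{u(w)+BY_t\}\,\dd t\big]-\tfrac12\lambda^2\|D_tr_a\|^2\,\dd t.
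\end{equation}
Condition on $\Fc_s$.
The coefficients are locally Lipschitz in $\log w$.
By (\ref{eqn:bdd}), they are bounded uniformly in $w$ as long as $Y_t$ stays bounded.
Thus there is a unique strong solution on $[s,1]$.
The laws of the path for different $\theta$ are equivalent, so the same functional of the path is the solution for every $\theta$.

The expression in square brackets in (\ref{eqn:sde}) does not depend on $a$.
By (\ref{eqn:balance}), $\sum_aw_a(t)=\sum_a\pi_a\le1$, and so $\log w_a(1)\le0$.
Put $\theta_t=u(w(t))+BY$.
Since $E[Y\mid\Fc_t]=Y_t+(1-t)\theta$,
$$
D_t\theta-u(w(t))-BY_t=E[\theta-\theta_t\mid\Fc_t].
$$
Integrate (\ref{eqn:log}) and take expectations.
The integral against $Y_t-t\theta$ has mean zero by (\ref{eqn:bdd}), and we obtain
$$
\int_s^1E\big[2r_a^\top(\theta-\theta_t)-\lambda\|D_tr_a\|^2\big]\,\dd t\le\frac2\lambda\log\frac1{\pi_a}.
$$
Now $r_a=W_a(g_a-\theta_t)$ and $W_a^2\preceq W_a$.
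Hence $\|D_tr_a\|^2\le\|g_a-\theta_t\|_a^2$ and
$$
2r_a^\top(\theta-\theta_t)=\|\theta_t-\theta\|_a^2-\|g_a-\theta\|_a^2+\|g_a-\theta_t\|_a^2.
$$
It follows that
$$
\int_s^1E\big[\|\theta_t-\theta\|_a^2+(1-\lambda)\|\theta_t-g_a\|_a^2-\|g_a-\theta\|_a^2\big]\,\dd t\le\frac2\lambda\log\frac1{\pi_a}.
$$
Since $\tht$ is the average of $\theta_t$ over $[s,1]$, Jensen's inequality completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:explicit}}

Take $\thh=E[\tht\mid Y]$.
Inequality (\ref{eqn:fixed}) is Lemma \ref{lem:comb} with the scale restored.
For the second choice, $g_a=f_a+(A_a-B)(2Y_{1/2}-Y)$, and $2Y_{1/2}-Y$ is standard normal and independent of $Y$.
Hence
$$
E\|g_a-\theta\|_a^2=E\|f_a-\theta\|_a^2+\|W_a^{1/2}(A_a-B)\|_F^2,
$$
and Lemma \ref{lem:comb} gives (\ref{eqn:clone}).
For an orthogonal projection $A_j$ of rank $p_j$, we have $\tr(A_jW_kA_j)\le p_j\|W_k\|$.
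Together with (\ref{eqn:red}), this proves (\ref{eqn:vs}).
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:common}}

{\it Choice of a time.}
Put $m_t=E[\theta\mid Y_t]$, $m_t^*=E[\theta\mid Y_t,\alpha]$ and $\delta_t=m_t^*-m_t$.
Let $\mathcal I$ denote mutual information.
For a random vector $\theta$ with finite second moment, the identity of \citet{GSV05} states that
$$
\mathcal I(\theta;Y_1)=\frac12\int_0^1E\|\theta-E[\theta\mid Y_t]\|^2\,\dd t.
$$
Apply it unconditionally and conditionally on $\alpha$, and subtract.
Since $\alpha$ and $Y_1$ are independent given $\theta$,
$$
\frac12\int_0^1E\|\delta_t\|^2\,\dd t=\mathcal I(\theta;Y_1)-\mathcal I(\theta;Y_1\mid\alpha)=\mathcal I(\alpha;Y_1)\le h.
$$
The last step holds because the entropy of $\alpha$ is at most $E\log(1/\pi_\alpha)$.
We can therefore fix a nonrandom $t\in[1/4,1/2]$ with
\begin{equation}
\label{eqn:delta}
E\|\delta_t\|^2\le8h.
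\end{equation}
Put $\tau=1-t\ge1/2$ and define
$$
z_a=A_a(Y_t+\tau m_t)+c_a-m_t.
$$
Because $m_t$ is bounded, $z_a$ is square integrable under every $\theta$.

\medskip\noindent
{\it Proof of {\rm(\ref{eqn:gain})}.}
Since $E[Y\mid Y_t,\alpha]=Y_t+\tau m_t^*$,
$$
E[f_\alpha-\theta\mid Y_t,\alpha]=z_\alpha-(I-\tau A_\alpha)\delta_t.
$$
The vector $W_\alpha z_\alpha$ is a function of $(Y_t,\alpha)$.
Using $\|I-\tau A_\alpha\|\le2$ and $\|W_\alpha\|=1$, we get
\begin{align*}
E\|f_\alpha-z_\alpha-\theta\|_\alpha^2-E\|f_\alpha-\theta\|_\alpha^2
&=-v+2E[z_\alpha^\top W_\alpha(I-\tau A_\alpha)\delta_t]\\
&\le-v+4\big(vE\|\delta_t\|^2\big)^{1/2}
\le-\tfrac34v+16E\|\delta_t\|^2.
\end{align*}
Now use (\ref{eqn:delta}).

\medskip\noindent
{\it Proof of {\rm(\ref{eqn:close})}.}
The posterior mass of $\theta$ given $Y_t=x$ is proportional to its prior mass times $\exp(\theta^\top x-t\|\theta\|^2/2)$.
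Hence the Jacobian of $m_t$, as a function of $Y_t$, is $\mathrm{Cov}(\theta\mid Y_t)$, which is bounded and positive semidefinite.
The Brownian bridge representation gives
$$
Y_t=\tfrac43tY_{3/4}+\rho\xi,\qquad \rho^2=t\big(1-\tfrac43t\big)\ge\tfrac16,
$$
where $\xi$ is standard normal and independent of $(\theta,\alpha,Y_{3/4})$.
Define
$$
V=E[\mathrm{Cov}(\theta\mid Y_t)\mid Y_{3/4}],\qquad B=V(I+\tau V)^{-1}.
$$
Since $V\succeq0$, the matrix $B$ is symmetric and $0\preceq B\preceq\tau^{-1}I\preceq2I$.
Gaussian integration by parts in $\xi$ yields $E[m_t\xi^\top\mid Y_{3/4},\alpha]=\rho V$.
Therefore
$$
E[z_\alpha\xi^\top\mid Y_{3/4},\alpha]=\rho\{A_\alpha(I+\tau V)-V\}=\rho(A_\alpha-B)(I+\tau V).
$$
Given $(Y_{3/4},\alpha)$, the coordinates of $\xi$ are orthonormal.
Bessel's inequality, applied to each coordinate of $W_\alpha^{1/2}z_\alpha$, gives
$$
E[\|z_\alpha\|_\alpha^2\mid Y_{3/4},\alpha]
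\ge\rho^2\|W_\alpha^{1/2}(A_\alpha-B)(I+\tau V)\|_F^2
\ge\tfrac16\|W_\alpha^{1/2}(A_\alpha-B)\|_F^2,
$$
where the second inequality uses $(I+\tau V)^2\succeq I$.
Taking expectations proves (\ref{eqn:close}).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

Let $\sigma=1$.
For an estimator $x=x(Y)$, put
$$
\Phi_{\theta,a}(x)=E_\theta\|x-\theta\|_a^2+\tfrac18E_\theta\|x-f_a\|_a^2-E_\theta\|f_a-\theta\|_a^2-192\log(1/\pi_a).
$$
We must find $x$ with $\Phi_{\theta,a}(x)\le0$ for all $(\theta,a)$.
The argument applies to any countable family of triples $(W_a,f_a,\pi_a)$ with $\sum_a\pi_a\le1$.

\medskip\noindent
{\it Step 1: the inequality under a prior.}
Let $(\theta,\alpha)$ have a finitely supported distribution, and take $z_a$, $B$, $v$ and $h$ from Lemma \ref{lem:common}.
Put
$$
Y^\circ=Y_{15/16}+\tfrac13(Y_{15/16}-Y_{3/4}),\qquad
\zeta=Y^\circ-Y=\tfrac13(Y_{15/16}-Y_{3/4})-(Y_1-Y_{15/16}).
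$$
Given $(\theta,\alpha)$, the vector $\zeta$ is normal with mean zero and covariance $(\frac1{48}+\frac1{16})I=I/12$.
Its conditional covariance with $Y_1-Y_{3/4}$ is $(\frac1{16}-\frac1{16})I=0$.
Hence $\zeta$ is independent of $(\theta,\alpha,\Fc_{3/4},Y)$.
For $a$ in the support of $\alpha$, define
$$
u_a=(A_a-B)Y^\circ+c_a-z_a,\qquad g_a=u_a+BY=f_a-z_a+(A_a-B)\zeta.
$$
By (\ref{eqn:close}), $E\|(A_\alpha-B)\zeta\|_\alpha^2\le v/2$.
The independence of $\zeta$ and (\ref{eqn:gain}) then give
$$
E\|g_\alpha-\theta\|_\alpha^2\le E\|f_\alpha-\theta\|_\alpha^2-\tfrac14v+128h,\qquad
E\|g_\alpha-f_\alpha\|_\alpha^2\le\tfrac32v.
$$
The $u_a$ and $B$ are $\Fc_{15/16}$-measurable.
Apply Lemma \ref{lem:comb} with $s=15/16$ and $\lambda=1/2$, and average over $(\theta,\alpha)$.
Its remainder averages to $64h$, so
$$
E\|\tht-\theta\|_\alpha^2+\tfrac12E\|\tht-g_\alpha\|_\alpha^2+\tfrac16E\|g_\alpha-f_\alpha\|_\alpha^2\le E\|f_\alpha-\theta\|_\alpha^2+192h.
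$$
By the triangle and Cauchy--Schwarz inequalities,
$$
\tfrac18\|\tht-f_\alpha\|_\alpha^2\le\tfrac12\|\tht-g_\alpha\|_\alpha^2+\tfrac16\|g_\alpha-f_\alpha\|_\alpha^2.
$$
Thus, by Jensen's inequality, $x=E[\tht\mid Y]$ satisfies $E\Phi_{\theta,\alpha}(x)\le0$.

\medskip\noindent
{\it Step 2: finitely many constraints.}
Let $\mathcal P$ be a finite set of pairs $i=(\theta,a)$.
Let $\mathcal D$ be the set of estimators for which $\Phi_i$ is finite for all $i\in\mathcal P$.
It is convex and contains $0$.
Each $\Phi_i$ is convex, and there is a finite $C_0$ with $\Phi_i\ge-C_0$ for $i\in\mathcal P$.
Put $\kappa=\inf_{x\in\mathcal D}\max_{i\in\mathcal P}\Phi_i(x)$.

The set of vectors in $\RR^{\mathcal P}$ that dominate $(\Phi_i(x))_i$ for some $x\in\mathcal D$ is convex.
It is disjoint from the open convex set of vectors whose coordinates are all less than $\kappa$.
A separating hyperplane gives a probability vector $Q$ such that $\sum_iQ_i\Phi_i(x)\ge\kappa$ for all $x\in\mathcal D$.

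Apply Step 1 to the mixture of $Q$ and the uniform distribution on $\mathcal P$, with weights $1-\eta$ and $\eta\in(0,1)$.
This prior has full support, so the resulting estimator belongs to $\mathcal D$.
It follows that $(1-\eta)\kappa-\eta C_0\le0$.
Letting $\eta\to0$ gives $\kappa\le0$.

\medskip\noindent
{\it Step 3: all constraints.}
Let $\Rc$ be the span of the column spaces of all $W_a$.
It is already spanned by those with $a$ in some finite set $\mathcal A_0$.
Projecting $x$ onto $\Rc$ changes no $\Phi_{\theta,a}$.
We may therefore work in the Hilbert space of $\Rc$-valued functions that are square integrable under $\Nc_d(0,I)$.

On this space, each $\Phi_{\theta,a}$ is convex and lower semicontinuous.
The latter follows by passing to an almost everywhere convergent subsequence and using Fatou's lemma.
Consider the sets
$$
\{x:\Phi_i(x)\le\eta\text{ for all }i\in\mathcal P\},
$$
where $\eta>0$ and $\mathcal P$ is a finite set containing $\{0\}\times\mathcal A_0$.
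They are closed and convex, and they are bounded because $\sum_{a\in\mathcal A_0}W_a$ is positive definite on $\Rc$.
Hence they are weakly compact.
By Step 2 they have the finite intersection property, so they have a common point.
This point satisfies (\ref{eqn:thm}).
The statement about the cAI follows from (\ref{eqn:red}).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

The upper bounds are (\ref{eqn:fixed}) and (\ref{eqn:thm}).
For the lower bounds we adapt the single-spike argument used for risk inflation \citep{DJ94,FG94}.

Let $\sigma=1$ and $d=(K-1)(M-1)$, so that $\log d=\log(KM)+O(1)$.
Index the coordinate vectors as $e_{kj}$ with $k<K$ and $j<M$.
Let $W_K=I$, and for $k<K$ let $W_k$ be the projection on the span of $e_{k1},\dots,e_{k,M-1}$.
Fix $\eta\in(0,1)$ and put $\mu=(1-\eta)\sqrt{2\log d}$.
Let $f_M=0$.
For $j<M$, let $f_j$ be the fixed vector $\mu\sum_ke_{kj}$ or, for the last statement of the theorem, the projection of $Y$ on the span of $e_{1j},\dots,e_{K-1,j}$.
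In either case, $L_k(f_j)\le1$ at $\theta=\mu e_{kj}$.

We may assume that the maximal regret of $\thh$ is at most $2\log d$.
Target $K$ at $\theta=0$ then gives $E_0\|\thh\|^2\le2\log d$.
Hence some coordinate $i=(k,j)$ has $E_0\thh_i^2\le2d^{-1}\log d$.
By Markov's inequality, the event $\mathcal E=\{|\thh_i|>\eta\mu\}$ satisfies $P_0(\mathcal E)\le C_\eta/d$.
At $\theta=\mu e_i$, the likelihood ratio with respect to $P_0$ is $\exp(\mu Y_i-\mu^2/2)$.
Therefore
$$
P_\theta(\mathcal E)\le P_\theta(Y_i>\mu+\sqrt\mu)+\exp(\mu^2/2+\mu^{3/2})\,C_\eta/d\longrightarrow0.
$$
The regret for target $k$ at this $\theta$ is thus at least $(1-\eta)^2\mu^2\{1-o(1)\}-1$.
Since $\eta$ is arbitrary, the lower bounds follow.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sigma}}

Below, $C$ denotes absolute constants.
Halve the weights $\pi_a$, and add one triple with loss matrix $I$, candidate $Y$ and weight $1/2$.
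Let $\Psi$ be the estimator given by the proof of Theorem \ref{thm:main} for this family and $\sigma=1$.
Put
$$
\ell=8\log n,\qquad \gamma_0=2\sqrt{\ell/\nu}+2\ell/\nu,\qquad \hat\sigma^2=\frac{S^2}{1+\gamma_0},\qquad x=\hat\sigma\Psi(Y/\hat\sigma).
$$
Define $\thh=x$ if $\|x-Y\|\le n^2\hat\sigma$, and $\thh=Y$ otherwise.

The inequality $P(\chi^2_\nu>\nu+2\sqrt{\nu\ell}+2\ell)\le e^{-\ell}$ of \citet{LM00} gives $P(\hat\sigma>\sigma)\le n^{-8}$.
We always have $\|\thh-\theta\|^2\le2\|Y-\theta\|^2+2n^4S^2$, and $ES^4\le3\sigma^4$.
By the Cauchy--Schwarz inequality, the event $\{\hat\sigma>\sigma\}$ contributes at most $C\sigma^2$ to $E\|\thh-\theta\|_a^2$.

Now condition on a value $\hat\sigma\le\sigma$, and put $\gamma=1-\hat\sigma^2/\sigma^2$.
We can generate $Y$ by drawing $\theta'\sim\Nc_d(\theta,\gamma\sigma^2I)$ and then $Y\sim\Nc_d(\theta',\hat\sigma^2I)$.
In this representation, $E[\theta'-\theta\mid Y]=\gamma(Y-\theta)$.
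Put $D^2=E\|x-f_a\|_a^2$.
Since $f_a$ is linear, Theorem \ref{thm:main} applies to $x$ conditionally on $\theta'$, and
\begin{align*}
E\|x-\theta\|_a^2-E\|f_a-\theta\|_a^2
&=E\|x-\theta'\|_a^2-E\|f_a-\theta'\|_a^2+2\gamma E[(x-f_a)^\top W_a(Y-\theta)]\\
&\le192\sigma^2\log(2/\pi_a)-\tfrac18D^2+2\gamma\sigma D\sqrt{\tr(W_a)}\\
&\le192\sigma^2\log(2/\pi_a)+8\gamma^2\sigma^2\tr(W_a).
\end{align*}
The additional triple gives $E\|x-Y\|^2\le8\hat\sigma^2(d+192\log2)$, so $P(\thh\ne x)\le Cn^{-3}$.
Replacing $x$ by $\thh$ therefore adds at most $(E\|Y-\theta\|^4)^{1/2}P(\thh\ne x)^{1/2}\le C\sigma^2$ to the risk.

Finally,
$$
E[\gamma^2;\hat\sigma\le\sigma]\le\min\{1,\gamma_0^2+2/\nu\}\le C\nu^{-1}\log n.
$$
Averaging over $\hat\sigma$ and multiplying by $\|W_k\|$ proves the theorem.
\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:sae}}

We use Setting II.
When $b$ is treated as fixed, the least squares estimator of $x_{il}^\top\beta+b_i$ is $\bar y_i+(x_{il}-\bar x_i)^\top\hat\beta_{\rm w}$, where $\hat\beta_{\rm w}$ is the within-area least squares estimator of minimum norm.
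It is unbiased by the condition on $\widetilde S_x$.
The vector $\hat\beta_{\rm w}$ has covariance $\sigma^2S_x^+$ and is independent of the $\bar y_i$.

Let $TY$ be the vector of these estimators for the non-sampled units.
Its covariance $\sigma^2TT^\top$ is the sum of a block diagonal matrix of norm $\sigma^2\max_ir_i/n_i$ and a matrix of norm $\sigma^2\lambda_{\max}(S_x^+\widetilde S_x)$.
Hence $\|T\|^2\le\Lambda$.
For table $k$,
$$
W_k=T^\top C_k^\top(C_kC_k^\top)^{-1}C_kT\preceq T^\top T,
$$
so $\|W_k\|\le\Lambda$.
Part (i) now follows from Theorem \ref{thm:main}.

For (ii), let $Q_j$ be the projection on the orthogonal complement of the columns of $X$ in model $j$.
The residual vector of the BLUP is $(I+\psi Q_jZZ^\top Q_j)^{-1}Q_jy$.
The eigenvectors of this matrix do not depend on $\psi$, and its eigenvalues are zero or of the form $(1+\psi\lambda)^{-1}$ with $\lambda\ge0$.
Hence $\|A_{j,\psi}-A_{j,\psi'}\|\le|\log\psi-\log\psi'|/4$.
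Since $L_k(AY)=\|(I-A)\theta\|_k^2+\sigma^2\|W_k^{1/2}A\|_F^2$ and $0\preceq A\preceq I$,
$$
|\cAI_k(j,\psi)-\cAI_k(j,\psi')|\le\tfrac12\Lambda\big(d+\|\theta\|^2/\sigma^2\big)|\log\psi-\log\psi'|.
$$
Here $d\le n$ and $\|\theta\|=\|X\beta+Zb\|$.

Apply Theorem \ref{thm:main} to the countable family with $\log\psi'=m/N$, where $m$ and $N\ge1$ are integers.
Use the weights $c\{KMN^2(1+|m|)^2\}^{-1}$, with $c$ an absolute normalizing constant.
Given $\theta$ and $\psi$, choose $N=\lceil n+\|\theta\|^2/\sigma^2\rceil$ and the integer $m$ nearest to $N\log\psi$.
Replacing $\psi$ by $\psi'$ changes the cAI by at most $\Lambda/4$, and $1+|m|\le N(2+|\log\psi|)$.
Substituting this weight in (\ref{eqn:thm}) proves (ii).
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Battese et al.(1988)]{BHF88}
Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, 83, 28--36.

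\bibitem[Bellec(2018)]{Bel18}
Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. {\it Ann. Statist.}, 46, 30--59.

\bibitem[Bellec and Yang(2020)]{BY20}
Bellec, P.C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. {\it Proc. ICML}. arXiv:1905.12517.

\bibitem[Ben-Tal and Teboulle(1990)]{BT90}
Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. {\it Linear Algebra Appl.}, 139, 165--170.

\bibitem[Blum and Lykouris(2020)]{BL20}
Blum, A. and Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. {\it Proc. ITCS}.

\bibitem[Br\'eg\`ere and Huard(2020)]{BH20}
Br\'eg\`ere, M. and Huard, M. (2020). Online hierarchical forecasting for power consumption data. arXiv:2003.00585.

\bibitem[Brown(1975)]{Bro75}
Brown, L.D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). {\it J. Amer. Statist. Assoc.}, 70, 417--427.

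\bibitem[Claeskens and Hjort(2003)]{CH03}
Claeskens, G. and Hjort, N.L. (2003). The focused information criterion. {\it J. Amer. Statist. Assoc.}, 98, 900--916.

\bibitem[Dai et al.(2014)]{DRXZ14}
Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. {\it Electron. J. Stat.}, 8, 302--327.

\bibitem[Dalalyan and Salmon(2012)]{DS12}
Dalalyan, A.S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. {\it Ann. Statist.}, 40, 2327--2355.

\bibitem[Datta et al.(2011)]{DGSM11}
Datta, G.S., Ghosh, M., Steorts, R. and Maples, J. (2011). Bayesian benchmarking with applications to small area estimation. {\it TEST}, 20, 574--588.

\bibitem[Donoho and Johnstone(1994)]{DJ94}
Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika}, 81, 425--455.

\bibitem[Efron and Morris(1972)]{EM72}
Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II: The empirical Bayes case. {\it J. Amer. Statist. Assoc.}, 67, 130--139.

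\bibitem[Foster and George(1994)]{FG94}
Foster, D.P. and George, E.I. (1994). The risk inflation criterion for multiple regression. {\it Ann. Statist.}, 22, 1947--1975.

\bibitem[Freund et al.(1997)]{FSSW97}
Freund, Y., Schapire, R.E., Singer, Y. and Warmuth, M.K. (1997). Using and combining predictors that specialize. {\it Proc. STOC}, 334--343.

\bibitem[Guo et al.(2005)]{GSV05}
Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory}, 51, 1261--1282.

\bibitem[Kawakubo et al.(2018)]{KSK18}
Kawakubo, Y., Sugasawa, S. and Kubokawa, T. (2018). Conditional Akaike information under covariate shift with application to small area estimation. {\it Canad. J. Statist.}, 46, 316--335. arXiv:1501.03889.

\bibitem[Laurent and Massart(2000)]{LM00}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.}, 28, 1302--1338.

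\bibitem[Leung and Barron(2006)]{LB06}
Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. {\it IEEE Trans. Inform. Theory}, 52, 3396--3410.

\bibitem[Nemirovski(2000)]{Nem00}
Nemirovski, A. (2000). Topics in non-parametric statistics. In {\it Lectures on Probability Theory and Statistics (Saint-Flour 1998)}, Lecture Notes in Math. 1738. Springer.

\bibitem[Peng(2026)]{Pen26}
Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem[Rothblum and Yona(2021)]{RY21}
Rothblum, G.N. and Yona, G. (2021). Multi-group agnostic PAC learnability. {\it Proc. ICML}.

\bibitem[Shinozaki(1980)]{Shi80}
Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions. {\it J. Amer. Statist. Assoc.}, 75, 973--976.

\bibitem[Tosh and Hsu(2022)]{TH22}
Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. {\it Proc. ICML}.

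\bibitem[Vaida and Blanchard(2005)]{VB05}
Vaida, F. and Blanchard, S. (2005). Conditional Akaike information for mixed-effects models. {\it Biometrika}, 92, 351--370.

\bibitem[van Erven and Cugliari(2015)]{EC15}
van Erven, T. and Cugliari, J. (2015). Game-theoretically optimal reconciliation of contemporaneous hierarchical time series forecasts. In {\it Modeling and Stochastic Learning for Forecasting in High Dimensions}. Springer.

\bibitem[Vovk et al.(2005)]{VTS05}
Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. {\it Proc. AISTATS}.

\bibitem[Yang(2000)]{Yan00}
Yang, Y. (2000). Combining different procedures for adaptive regression. {\it J. Multivariate Anal.}, 74, 135--161.

\end{thebibliography}

\end{document}
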